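# Best-Fit Radial-Basis Value Functions Cover the Data in Odd Dimensions and Abandon It in Even Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Radial-basis value functions (RBVFs) handle continuous actions by searching over a finite set of learned centroids. These centroids are trained to fit the value function, and nothing in the loss asks them to be good actions. We ask where a best fit puts them. For a fixed smoothing parameter and an analytic target, the answer depends on the parity of the action dimension $d$. When $d$ is odd and the target is generic, the best error with $N$ centroids decays polynomially, and the centroids of any accurate fit fill the region that contains the data. When $d$ is even, the best error is $O(\exp(-cN^{1/d}))$, and for every nonconstant target the centroids of a near-best fit all leave the interior of that region. An agent can therefore represent its value function with exponential accuracy while none of its centroids is a near-optimal action.

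## Introduction

Q-learning needs to maximize a learned function $\widehat Q(s,a)$ over actions, which is difficult when actions are continuous. Asadi et al. (2021) proposed an output layer for this purpose. A network produces $N$ centroids in the action space and a value for each, and $\widehat Q$ averages the values with weights proportional to $e^{-\beta\|a-a_i\|}$. The agent then maximizes $\widehat Q$ over the centroids alone. The resulting algorithm, RBF-DQN, performs well on standard benchmarks and has been applied to robotic manipulation (Rammohan et al. 2021).

Asadi et al. give two reasons to trust this search. The first is a theorem: the search is exact in one dimension, and its error in higher dimensions vanishes as $\beta\to\infty$ for fixed, distinct centroids. Their tuned values of $\beta$, however, lie between $0.1$ and $2$. The second is a thought experiment: good actions are sampled often, so they dominate the loss, so training should draw centroids toward them.

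We test the thought experiment in its most favorable case. Suppose that all the data lie in a region $\Omega$ around the optimal action, and that the loss is minimized almost exactly. Do the centroids come to $\Omega$?

We show that they do in odd dimensions, for generic targets. In even dimensions they all leave. Three results combine to give this dichotomy:

- In even dimensions, one cluster of centroids placed anywhere outside $\Omega$ fits every analytic target at an exponential rate.
- In every dimension, a single centroid well inside $\Omega$ rules out such a rate, whatever the other centroids and the values are.
- In odd dimensions, every RBVF satisfies a fixed algebraic differential equation away from its centroids. A target that violates the equation needs centroids everywhere.

Parity enters because $e^{-\beta\|a\|}$ is a multiple of the fundamental solution of $(\beta^2-\Delta)^{(d+1)/2}$, which is a differential operator exactly when $d$ is odd. Nonlocal operators are known to let exterior sources approximate arbitrary functions (Segal and Goodman 1965; Dipierro, Savin, and Valdinoci 2017), and Rüland and Salo (2018) quantify how large the sources must be. Mere density in even dimensions is thus to be expected. Those works do not count point sources, and they do not show that a best approximation must use exterior ones.

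Exterior centers also appear in least-squares RBF methods (Adcock, Huybrechs, and Piret 2022) and in the method of fundamental solutions, which converges exponentially for analytic targets that solve the underlying equation (Barnett and Betcke 2008). For general targets and kernels of finite smoothness, the rates we know of are algebraic (see DeVore and Ron 2010). To our knowledge, the exponential rate for all analytic targets, the cost of one interior centroid, and the dichotomy are new.

Our lower bound uses classical tools. We count zeros with Wronskians, following Voorhoeve and van der Poorten (1975) and Koiran, Portier, and Tavenas (2015). Binyamini et al. (2026) recently applied this method to sums of radicals. We use its complex version (Voorhoeve 1976; Khovanskii and Yakovenko 1996), and pass from zero counts to derivative bounds in the manner of Roytwarf and Yomdin (1997) and Brudnyi (1999).

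## Background

We fix a state and omit it from the notation. An RBVF of size $N$ is a function

$$
\widehat Q(a)=\frac{u(a)}{Z(a)},\qquad u(a)=\sum_{i=1}^N v_i\,e^{-\beta\|a-a_i\|},\qquad Z(a)=\sum_{i=1}^N e^{-\beta\|a-a_i\|}.
$$

The norm is Euclidean and $\beta>0$ is fixed. The values $v_i$ are arbitrary real numbers. The centroids $a_i$ range over the action space $\mathcal A\subseteq\mathbb R^d$ and may coincide.

The *data region* $\Omega$ is a compact box with nonempty interior, contained in the interior of $\mathcal A$. The margin around it may be arbitrarily thin. The *target* $f$, which plays the role of $Q^*(s,\cdot)$, is real-analytic near $\Omega$ and nonconstant on $\Omega$.

Fix $p\in[1,\infty]$ and let $\|\cdot\|_p$ be the norm of $L^p(\Omega)$. The case $p=2$ is the usual squared loss. Define

$$
E_N(f):=\inf\big\{\|\widehat Q-f\|_p:\ \widehat Q\text{ is an RBVF of size }N\big\}.
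$$

The infimum need not be attained, so we call an RBVF of size $N$ a *near-best fit* if its error is at most $2E_N(f)+e^{-N}$.

Throughout, $N\ge2$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $d,\beta,p,\mathcal A,\Omega$ and $f$, but never on $N$, the centroids, or the values.

## Where a Best Fit Puts Its Centroids

We state the main result first. The word *generic* is defined in Theorem 4. All proofs are deferred to the Appendix.

**Theorem 1.** *Let $\widehat Q_N$ be a near-best fit of size $N$.*

1. *If $d$ is even, then $E_N(f)\le Ce^{-cN^{1/d}}$. Every centroid of $\widehat Q_N$ lies outside $\Omega$ or within $Ce^{-cN^{1/d}}$ of its boundary.*
2. *If $d$ is odd and $f$ is generic, then $cN^{-C}\le E_N(f)\le CN^{-1/(d+1)}$. For large $N$, every point of $\Omega$ is within $CN^{-c}$ of a centroid of $\widehat Q_N$ that lies in $\Omega$.*

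To see what this means for action selection, suppose that $\mathcal A$ is compact, that $f$ is continuous on $\mathcal A$, and that all maximizers of $f$ are interior to $\Omega$. Call $\max f-f(a)$ the *regret* of $a$.

In even dimensions, every centroid has regret at least

$$
\max_{\mathcal A}f-\max_{\mathcal A\setminus\operatorname{int}\Omega}f-o(1),
$$

which tends to a positive constant. No rule for choosing among the centroids can avoid this loss. Yet for $p=\infty$, a true maximizer of $\widehat Q_N$ over $\Omega$ has exponentially small regret.

In odd dimensions, with $f$ generic and $p=\infty$, maximizing $\widehat Q_N$ over the centroids in $\Omega$ gives regret $O(N^{-c})$. Indeed, one of them is within $CN^{-c}$ of an optimal action, and ranking them by $\widehat Q_N$ loses at most $2\|\widehat Q_N-f\|_\infty$.

This is consistent with the guarantee of Asadi et al. Their constant depends on the range of the values and the distances between centroids, and the loss controls neither.

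The even case rests on the next two theorems.

**Theorem 2.**

1. *Let $d$ be even and let $y\notin\Omega$ be an interior point of $\mathcal A$. There are RBVFs of size $N$, with all centroids arbitrarily close to $y$, such that $\|\widehat Q-f\|_\infty\le Ce^{-cN^{1/d}}$. The constants may depend on $y$.*
2. *Let $\mathcal A=\mathbb R^d$ and let $f$ be a polynomial of degree $n$. If $d$ is even or $d\ge 2n+1$, then $E_N(f)=0$ for all $N\ge\binom{2n+d}{d}$.*

**Theorem 3.** *Let $d\ge1$ and $0<\delta\le1$. If an RBVF of size $N$ has a centroid in $\Omega$ at distance at least $\delta$ from $\partial\Omega$, then*

$$
\|\widehat Q-f\|_1\ \ge\ \delta^{C}e^{-C(\log N)^2}.
$$

Theorem 3 is a consequence of normalization. Without a denominator, an unwanted centroid can be switched off by giving it the value zero. In an RBVF it contributes $(v_i-f(a))e^{-\beta\|a-a_i\|}$ to $u-fZ$, and no constant $v_i$ makes this term smooth. The difficulty is to show that other centroids cannot cancel the singularity, although they may have huge values and may accumulate at many scales. Accumulating poles do resolve such singularities in rational approximation (Newman 1964).

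For the odd case, let $j^ng(a)$ denote the vector of all partial derivatives of $g$ at $a$ of order at most $n$.

**Theorem 4.** *Let $d$ be odd and $n=2d(d+1)-1$.*

1. *There is a nonzero polynomial $\Phi$, depending only on $d$ and $\beta$, such that every RBVF satisfies $\Phi(j^n\widehat Q)=0$ away from its centroids.*
2. *Call $f$* generic *if $\Phi(j^nf)\not\equiv0$ on $\Omega$ for some such $\Phi$. If $f$ is generic and an RBVF of any size has $\|\widehat Q-f\|_1\le\epsilon\le c$, then every point of $\Omega$ is within $C\epsilon^{c}$ of a centroid that lies in $\Omega$.*

Genericity is a mild condition. A polynomial $H$ of degree at most $n$ can have any prescribed $j^nH$ at a point. Hence, for every analytic $f$, the target $f+H$ is generic for all such $H$ outside a proper algebraic set.

## Examples

### One-Dimensional Actions

Between consecutive centroids, $\widehat Q$ is constant or a Möbius function of $e^{2\beta a}$. Computing its Schwarzian derivative shows that we may take

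$$
\Phi(j^3g)=2g'g'''-3(g'')^2+4\beta^2(g')^2.
$$

Every target with a nondegenerate interior maximum is therefore generic. Theorem 4 extends this rigidity of the line to all odd dimensions.

### Quadratic Value Functions

In linear-quadratic control, $f$ is a concave quadratic. Suppose that the centroids are unconstrained and that $d\notin\{1,3\}$. By Theorem 2, the infimum of the loss is zero as soon as $N\ge\binom{d+4}{4}$. By Theorem 3, along every minimizing sequence all centroids leave every compact subset of the interior of $\Omega$.

The effect thus appears at modest sizes. It takes $15$ centroids for $d=2$ and $70$ for $d=4$, whereas RBF-DQN uses $100$. The example also shows that genericity cannot be dropped from Theorem 1, since quadratics are not generic in odd dimensions $d\ge5$.

## Conclusion

At a fixed smoothing parameter, fitting an RBVF well and finding a good action among its centroids are different goals. In odd dimensions, a uniformly accurate fit of a generic target always provides a good centroid. In even dimensions, a near-best fit excludes centroids from the interior of the data region, even when the optimal action lies there.

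These are statements about near-minimizers of the population loss at one state. Our even-dimensional construction uses very large values of both signs, and we make no claim that stochastic gradient descent finds it. When RBF-DQN does keep centroids near good actions in this setting, loss minimization alone is not the explanation.

## Future Work

Theorem 3 is not known to be tight. Adding one interior centroid of value zero to the construction of Theorem 2 changes the output by $O(1/N)$. The true cost therefore lies between $e^{-C(\log N)^2}$ and $C/N$, and we expect it to be polynomial.

Our even-dimensional result needs unrestricted values and some room for centroids outside the data. It would be useful to know how much weight decay or exploration is enough to bring the centroids back, and what happens when $\Omega=\mathcal A$.

## Appendix

We rescale the actions so that $\beta=1$. We prove Theorems 2, 3 and 4, and then deduce Theorem 1.

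### Proof of Theorem 2

Put $k_0(r)=e^{-r}$ and $k_{j+1}(r)=-k_j'(r)/r$. For $z\in\mathbb R^d\setminus\{0\}$, write $k_j(z)=k_j(\|z\|)$. We use the classical formula

$$
k_j(r)=e^{-r}r^{1-2j}\vartheta_{j-1}(r)\qquad(j\ge1).\tag{1}
$$

Here $\vartheta_{j-1}$ is the reverse Bessel polynomial. It is monic of degree $j-1$, its coefficients are positive, and its zeros lie in the open left half-plane (Grosswald 1978).

Let $\mathcal V_m$ be the span of the partial derivatives of $k_0(z)$ of order at most $m$.

**Lemma 1.** *Let $y\in\operatorname{int}\mathcal A\setminus\Omega$, $g\in\mathcal V_m$ and $N\ge\binom{m+d}{d}$. Then $g(a-y)/k_0(a-y)$ is a uniform limit on $\Omega$ of RBVFs of size $N$ whose centroids tend to $y$.*

*Proof.* Place centroids at $y-h\gamma$ for all multi-indices $|\gamma|\le m$. Place any remaining centroids at $y$ with value zero. Finite differences give values for which $u(a)\to Ng(a-y)$ uniformly on $\Omega$ as $h\to0$. Meanwhile $Z(a)\to Nk_0(a-y)$. ∎

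**Lemma 2.** *Suppose that $d$ is even or $d\ge2j+1$. Then $Hk_j\in\mathcal V_{2j}$ for every polynomial $H$ of degree at most $j$.*

*Proof.* The identity $r^2k_{j+2}=k_j+(2j+1)k_{j+1}$ holds for $j=0$ by direct computation, and follows for all $j$ by applying $-r^{-1}\partial_r$. Together with $\partial_ik_j=-z_ik_{j+1}$, it gives

$$
(1-\Delta)k_j=(d-1-2j)\,k_{j+1}.\tag{2}
$$

We induct on $j$, the case $j=0$ being trivial. By hypothesis $d+1-2j\neq0$, so (2) shows that $k_j$ is a multiple of $(1-\Delta)k_{j-1}\in\mathcal V_{2j}$. If $\deg H\le j-1$, then

$$
z_iHk_j=(\partial_iH)k_{j-1}-\partial_i(Hk_{j-1})\in\mathcal V_{2j}.
$$

These two cases cover all monomials. ∎

**Part 2.** By Lemmas 1 and 2, the function $f(a)\,\|y\|^nk_n(a-y)/k_0(a-y)$ is a uniform limit of RBVFs of size $N$. By (1), it tends to $f$ uniformly on $\Omega$ as $\|y\|\to\infty$.

**Part 1.** Now $y$ is fixed. The idea is to make the cluster at $y$ imitate a distant one. Put

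$$
s(a)=\sum_{i=1}^d(a^{(i)}-y^{(i)})^2,\qquad s_0=\min_\Omega s>0,\qquad g(a)=f(a)k_0(a-y),
$$

where superscripts denote coordinates. Choose a closed product $\mathcal E$ of Bernstein ellipses around $\Omega$ near which $g$ is holomorphic. Truncating Chebyshev series gives $c_0>0$ with the following property. A function holomorphic near $\mathcal E$ and bounded by $1$ on $\mathcal E$ is within $Ce^{-c_0\ell}$ on $\Omega$ of a polynomial of total degree at most $\ell$.

For $\ell\ge1$ let $\kappa(s)=k_\ell(\sqrt s)$. By (1) and the location of the zeros, if $R\ge1$ then $\kappa$ does not vanish on $|s-R|\le R/2$, and there

$$
|\kappa'/\kappa|\le1+3\ell/R.
$$

Since $s(a)$ is bounded on $\mathcal E$, we can fix $R\ge s_0$, independent of $\ell$, so large that

$$
w(a):=\frac{\kappa(s(a)+R)}{\kappa(R)}\quad\text{satisfies}\quad |w|^{\pm1}\le Ce^{c_0\ell/4}\ \text{ on }\mathcal E.
$$

Approximating $g/w$ gives a real polynomial $H$ of degree at most $\ell$ such that, on $\Omega$,

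$$
|H|\le Ce^{c_0\ell/4},\qquad |g-Hw|\le Ce^{-c_0\ell/2}.\tag{3}
$$

It remains to remove the shift $R$. For real $s\ge s_0$, consider on the unit disc the function

$$
\zeta\mapsto\frac{1}{\kappa(R)}\,\kappa\Big(s+\frac{s_0\zeta}{1-\zeta}\Big).
$$

The argument of $\kappa$ has real part greater than $s_0/2$. By (1), the function is holomorphic and bounded by $\kappa(s_0/2)/\kappa(R)\le C^\ell$.

Evaluate its Taylor polynomial of degree $m$ at $\zeta_0=R/(R+s_0)$. The result is a linear combination of $\kappa(s),\dots,\kappa^{(m)}(s)$ with coefficients independent of $s$. Since $\kappa^{(j)}(s)=(-\tfrac12)^jk_{\ell+j}(\sqrt s)$, we obtain

$$
\widetilde w(a)=\sum_{j=0}^m\gamma_jk_{\ell+j}(a-y),\qquad |w-\widetilde w|\le C^\ell\zeta_0^m\ \text{ on }\Omega.
$$

Choose $m=O(\ell)$ so that this error is at most $e^{-c_0\ell}$. By (3), $|g-H\widetilde w|\le Ce^{-c_0\ell/2}$. By Lemma 2, $H\widetilde w$ belongs to $\mathcal V_{2(\ell+m)}$ as a function of $a-y$. Lemma 1 now gives error $Ce^{-c_0\ell/2}$ for every $N\ge C\ell^d$. ∎

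### Proof of Theorem 3

We first need derivative bounds that do not depend on the values $v_i$. In the next two lemmas, $H$ is a polynomial whose degree is bounded by a fixed constant.

**Lemma 3.** *Let $0<\varrho\le1$, and let each of $\zeta_1,\dots,\zeta_N\in\mathbb C$ have modulus at most $\varrho/2$ or at least $2\varrho$. Let $s_i$ be a holomorphic square root of $q_i(t)=(t-\zeta_i)(t-\bar\zeta_i)$ on $\varrho/2<|t|<2\varrho$. Suppose that*

$$
g(t)=H(t)+c_1e^t+c_2e^{-t}+\sum_iv_ie^{-s_i(t)},
$$

*with complex coefficients, has no zero on $|t|=\varrho$. Then its winding number on this circle is at most $P:=CN^3$ in absolute value.*

*Proof.* Let $V(h)$ be the total variation of $\arg h$ on the circle, divided by $2\pi$. After a slight change of radius, none of the finitely many nonzero functions below vanishes on the circle. We have

$$
V(h_1h_2^{\pm1})\le V(h_1)+V(h_2),\qquad V(h)\le V(h')+1\quad(h\text{ nonconstant}).\tag{4}
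$$

For the second inequality, let $\gamma(\theta)=h(\varrho e^{i\theta})$. By Rolle's theorem, the periodic function $\operatorname{Im}(e^{-i\alpha}\gamma)$ has no more zeros than $\operatorname{Im}(e^{-i\alpha}\gamma')$. Integrating over $\alpha\in[0,\pi)$ gives $V(h)\le V(ith')\le V(h')+1$.

*A basis.* Terms with real $\zeta_i$ are multiples of $e^{\pm t}$. So $g$ lies in the span of a list

$$
y_1,\dots,y_J\ =\ 1,\ t,\ \dots,\ t^{k},\ e^t,\ e^{-t},\ e^{s_1},\ e^{-s_1},\ e^{s_2},\ e^{-s_2},\ \dots,
$$

where $J\le CN$ and the $\zeta_i$ that occur are distinct with positive imaginary part.

The list is linearly independent. To see this, continue a linear relation to a neighborhood of $\infty$. After swapping within pairs, each $s_i-t$ is holomorphic at $\infty$. The relation then reads $H_0+e^tA+e^{-t}B=0$, with $H_0$ a polynomial and $A,B$ holomorphic at $\infty$. Letting $t\to\pm\infty$ gives $A=B=0$, and so $H_0=0$. Continuation around $\zeta_i$ changes the sign of $s_i$ alone. Applied to $A=0$ and $B=0$, it shows that the coefficients of $e^{\pm s_i}$ vanish, and then so do the rest.

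*The Wronskians.* Let $W_j=W(y_1,\dots,y_j)\not\equiv0$ and $W_0=1$. Using $s_i'=q_i's_i/(2q_i)$, induction gives

$$
(e^{\pm s_i})^{(l)}=e^{\pm s_i}q_i^{-l}(A_{il}\pm B_{il}s_i),
$$

where $A_{il},B_{il}$ are polynomials of degrees at most $2l$ and $2l-1$. Factor $e^{\pm s_i}q_i^{-J}$ out of the corresponding columns of $W_j$. In a complete pair the exponentials cancel, and the columns $A\pm Bs_i$ can be replaced by $A,B$ at the cost of a factor $-2s_i$. At most one pair is incomplete. Hence

$$
W_j=e^{\sigma}\,(R_1+R_2s)\prod_is_i^{m_i}.
$$

Here $s$ is the square root belonging to the incomplete pair, with $R_2=0$ if there is none. Also $\sigma\in\{0,t,s\}$, $|m_i|\le4J$, and $R_1,R_2$ are polynomials of degree at most $2J^2$.

On the circle, $|s_i|\ge\varrho/3$ and $|s_i'|\le4$. Thus $V(s_i)$ and $V(e^\sigma)$ are at most $C$. If $R_2=0$, then $V(R_1)\le\deg R_1$ by (4).

Otherwise write $s^2=(t-\alpha)^2+b^2$ and put $z=t-\alpha+s$. Then

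$$
t-\alpha=\tfrac12(z-b^2/z),\qquad s=\tfrac12(z+b^2/z),\qquad z'=z/s.
$$

So $R_1+R_2s$ is a constant times a product of $O(J^2)$ factors $z^{-1}$ and $z-w$, with $w\in\mathbb C$. From $z'/z=1/s$ we get $V(z)\le C$. By (4), $V(z-w)\le V(z/s)+1\le C$. In all cases, $V(W_j)\le CJ^2$.

*The recursion.* Put $g_j=W(y_1,\dots,y_j,g)$, so that $g_0=g$ and $g_J=0$. Jacobi's identity states that

$$
(g_j/W_{j+1})'=W_j\,g_{j+1}/W_{j+1}^2.
$$

While $g_{j+1}\not\equiv0$, (4) gives $V(g_j)\le V(g_{j+1})+CJ^2$. At the first $j$ with $g_{j+1}\equiv0$, the function $g_j$ is a multiple of $W_{j+1}$. Summing gives $V(g)\le CJ^3$, which bounds the winding number. ∎

**Lemma 4.** *Let $b\in\mathbb R^d$, let $\xi$ be a unit vector, and let $0<\rho\le1/4$. Consider either of the following functions, with at most $N$ terms in the sum.*

*(a) If $\|a_i-b\|\ge8\rho$ for all $i$, let*

$$
g(\tau)=H(\tau)+c_1e^{\rho\tau}+c_2e^{-\rho\tau}+\sum_iv_ie^{-\|b+\rho\tau\xi-a_i\|}.
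$$

*(b) If $\|a_i-b\|\le\rho/8$ for all $i$, let*

$$
g(\tau)=e^{\rho/\tau}\sum_iv_ie^{-\|b+(\rho/\tau)\xi-a_i\|}\qquad(\tau>0).
$$

*Then $g$ extends analytically to $[0,1]$, and*

$$
\max_{[0,1]}|g^{(j)}|\le C_jP^{2j}\max_{[0,1]}|g|.\tag{5}
$$

*Proof.* We have $\|b+t\xi-a_i\|^2=(t-\zeta_i)(t-\bar\zeta_i)$ with $|\zeta_i|=\|a_i-b\|$. In both cases $g$ extends holomorphically to a neighborhood of $|\tau|\le4$. In case (b) this uses that $t-s_i(t)$ is holomorphic at $\infty$.

We may assume that $g$ is nonconstant. Let $w$ be a value not taken on $|\tau|=4$. Apply Lemma 3 to $g-w$ with $t=\rho\tau$ in case (a), and to $e^{-t}(g-w)$ with $t=\rho/\tau$ in case (b). It shows that $g$ takes the value $w$ at most $P$ times in $|\tau|<4$. Such $w$ are dense, so by Rouché's theorem this holds for every $w$.

Normalize so that $\max_{|\tau|\le1}|g|=1$. Then $g$ omits all unimodular values in the open unit disc. Averaging Jensen's formula for $g-w$ over $|w|=1$ shows that the mean of $\log^+|g|$ on $|\tau|=4$ is at most $P\log4$. The Poisson bound then gives $|g|\le64^P$ on $|\tau|\le2$.

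Let $\mu=\max_{[0,1]}|g|$, and let $\omega$ be the harmonic measure of the outer circle in $\{|\tau|<2\}\setminus[0,1]$. By the maximum principle,

$$
\log|g|\le\log\mu+\omega\log(64^P/\mu).
$$

On $|\tau|\le1$, $\omega$ is bounded by an absolute constant less than $1$. The normalization therefore forces $\log(1/\mu)\le CP$, and so $|g|\le\mu e^{CP\omega}$.

Comparison with the Green function of $\mathbb C\setminus[0,1]$ gives $\omega(\tau)\le C\operatorname{dist}(\tau,[0,1])^{1/2}$. Hence $|g|\le C\mu$ within distance $P^{-2}/2$ of $[0,1]$. Cauchy's estimate gives (5). ∎

We turn to the theorem. Since $f$ is analytic and nonconstant, compactness gives an integer $\nu\ge1$ such that at each $b\in\Omega$ some unit vector $\xi$ satisfies

$$
\max_{1\le j\le\nu}|\partial_\xi^jf(b)|\ge c.\tag{6}
$$

Let $\lambda=N^{-K}$, where $K\ge5$ is a constant chosen in Step 3. Until then, no other constant depends on $K$.

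**Step 1: isolating a cluster.** We find a centroid $b$ and a radius $r$ with $B(b,16r)\subset\Omega$ and

$$
\delta(\lambda/256)^{1+\log_2N}\le r\le\lambda,\tag{7}
$$

such that every centroid is either *inner*, meaning $\|a_i-b\|\le\lambda r/8$, or *outer*, meaning $\|a_i-b\|\ge8r$.

Start with the given centroid and $r=\lambda\delta$. If some centroid $b'$ is neither inner nor outer, put $r'=\lambda r/256$. The open balls $B(b,16r')$ and $B(b',16r')$ are disjoint subsets of $B(b,16r)$. One of them contains at most half of the centroids in $B(b,16r)$, and we continue with its center and the radius $r'$. The process stops within $\log_2N$ steps.

Let $m\ge1$ be the number of inner centroids.

**Step 2: restricting to a line.** Subtract $f(b)$ from $f$ and from all values, so that $f(b)=0$. Choose $\xi$ as in (6) and put $a(\tau)=b+r\tau\xi$. Write the Taylor polynomial of $f(a(\tau))$ of degree $\nu+1$ as $S\phi(\tau)$, where $S>0$ and the largest modulus of a coefficient of $\phi$ is $1$. Then

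$$
\phi(0)=0,\qquad S\ge cr^\nu,\qquad f(a(\tau))=S\big(\phi(\tau)+O(r^2)\big)\quad(|\tau|\le1).
$$

Let $F=u-fZ$. We claim that

$$
|F(a(\tau))|\ge\lambda rS\quad\text{for some }\tau\text{ with }\lambda\le|\tau|\le1.\tag{8}
$$

Suppose not. Each inner term of $Z$ equals $1-r|\tau|+O(\lambda r)$. Each outer term has $\tau$-derivatives of size $O(r)$ in every fixed positive order. Therefore

$$
Z(a(\tau))=Z_0+r\big(h(\tau)-m|\tau|\big)+O(N\lambda r),
$$

where $Z_0$ is a constant, and $h$ and its first $\nu+3$ derivatives are $O(N)$ on $[-1,1]$.

Split $u=u_{\rm in}+u_{\rm out}$ according to the two kinds of centroid. Lemma 4(b), with $\rho=\lambda r$ and direction $\pm\xi$, gives

$$
\frac{u_{\rm in}(a(\tau))}{rS}=e^{-r|\tau|}\big(c_\pm+B_\pm(\lambda/|\tau|)\big)\qquad(\lambda\le\pm\tau\le1),
$$

where $B_\pm(0)=0$. The functions $B_\pm$ also satisfy (5), because subtracting a constant in Lemma 4(b) amounts to changing the value of the centroid $b$. Define

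$$
G_\pm(\tau)=\frac{u_{\rm out}(a(\tau))}{rS}-\frac{Z_0}{r}\phi(\tau)+c_\pm e^{\mp r\tau},\qquad T_\pm(\tau)=\phi(\tau)\big(h(\tau)\mp m\tau\big).
$$

By Lemma 4(a), $G_+$ satisfies (5) on $[0,1]$, and $G_-$ satisfies it on $[-1,0]$. Since (8) fails,

$$
G_\pm(\tau)+e^{-r|\tau|}B_\pm(\lambda/|\tau|)=T_\pm(\tau)+O(N\lambda)\qquad(\lambda\le\pm\tau\le1).\tag{9}
$$

**Step 3: ruling out cancellation.** Consider the plus sign. Let $M_G$ and $M_B$ be the maxima of $|G_+|$ and $|B_+|$ on $[0,1]$. By (5), on $[0,\sqrt\lambda]$ the function $G_+$ varies by at most $\eta_0M_G$, and $|B_+|\le\eta_0M_B$, where $\eta_0=CP^2\sqrt\lambda$. For large $K$ we have $\eta_0\le1/8$.

Using (9) first for $\tau\in[\sqrt\lambda,1]$ and then for $\tau\in[\lambda,\sqrt\lambda]$ gives

$$
M_G\le CN+\eta_0(M_G+M_B),\qquad M_B\le3(CN+M_G).
$$

Hence $M_G,M_B\le CN$. Returning to (9), and using the same bounds on $[0,\sqrt\lambda]$, we obtain

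$$
\max_{[0,1]}|G_+-T_+|\le CNP^2\sqrt\lambda.
$$

By (5), the derivatives of $G_+-T_+$ of order at most $\nu+3$ are bounded by $CNP^{2\nu+6}$. The minus sign is handled in the same way. The Landau–Kolmogorov interpolation inequality on an interval now yields

$$
|G_\pm^{(j)}(0)-T_\pm^{(j)}(0)|\le\eta:=CNP^{2\nu+6}\lambda^{1/(2\nu+6)}\qquad(0\le j\le\nu+2).
$$

Fix $K$ so large that $\eta_0\le1/8$ and $\eta<1/4$ for all $N\ge2$.

We now compare the two sides of the cluster. The outer centroids drop out:

$$
D:=G_+-G_-=c_+e^{-r\tau}-c_-e^{r\tau},\qquad T_+-T_-=-2m\tau\phi(\tau).
$$

Since $\tau\phi$ has a double zero at $0$, both $|D(0)|$ and $|D'(0)|$ are at most $2\eta$. Since $D''=r^2D$, every derivative of $D$ at $0$ is at most $2\eta$ in modulus. Consequently,

$$
2m\,|(\tau\phi)^{(j)}(0)|\le4\eta<1\qquad(0\le j\le\nu+2).
$$

But $m\ge1$ and $\phi$ has a coefficient of modulus $1$. This contradiction proves (8).

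**Step 4: from a point to an integral.** Put $\sigma=\min(1,\lambda rS)$ and $\rho=\lambda r/16$. Let $\mathcal B\subset\Omega$ be the closed ball of radius $\rho$ around the point given by (8). Its distance from every centroid exceeds $8\rho$.

Let $|F|$ attain its maximum $\mu\ge\sigma$ over $\mathcal B$ at $x$. Then $|u|\le\mu+CN$ on $\mathcal B$, and $fZ$ is $CN$-Lipschitz. At least a fixed fraction of unit vectors $\xi'$ satisfy $x+\rho\xi'\in\mathcal B$. For these, Lemma 4(a) gives

$$
\Big|\frac{d}{d\tau}F(x+\rho\tau\xi')\Big|\le CP^2(\mu+N)\le CP^2N\mu/\sigma\qquad(0\le\tau\le1).
$$

Thus $|F|\ge\sigma/2$ on a set of volume at least $c\,(\rho\sigma/(P^2N))^d$. Finally, $|\widehat Q-f|=|F|/Z\ge|F|/N$. The theorem follows from (7), $S\ge cr^\nu$ and $\lambda=N^{-K}$. ∎

### Proof of Theorem 4

**Part 1.** Let $L=(1-\Delta)^{(d+1)/2}$. By (2), $Lu=LZ=0$ away from the centroids. Differentiating up to order $n-d-1$ imposes $\binom{n-1}{d}$ linear conditions on each of $j^nu$ and $j^nZ$. The conditions are independent because their symbols $\xi^\alpha(1-\|\xi\|^2)^{(d+1)/2}$ are. So both vectors lie in a fixed linear space of dimension

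$$
q=\binom{n+d}{d}-\binom{n-1}{d}.
$$

At a given point $a$, scale $u$ and $Z$ by a common constant so that $Z(a)=1$. The $\binom{n+d}{d}$ entries of $j^n(u/Z)(a)$ are then fixed polynomials in $2q-1$ parameters. Our choice of $n$ gives

$$
\binom{n-1}{d}\Big/\binom{n+d}{d}=\prod_{i=1}^d\Big(1-\frac{d+1}{n+i}\Big)\ge1-\frac{d(d+1)}{n+1}=\frac12.
$$

Hence $2q-1<\binom{n+d}{d}$. There are more polynomials than parameters, so they satisfy a nontrivial algebraic relation $\Phi$.

**Part 2.** Suppose that the open ball $B(b,h)\subset\Omega$, with $h\le1$, contains no centroid. We show that $h\le C\epsilon^c$. We may assume that $\epsilon\le h^d$.

Scale $u$ and $Z$ so that $Z(b)=1$. Since the terms of $Z$ are positive, we have $e^{-1}\le Z\le e$ on $B(b,h)$ and $|\partial^\alpha Z|\le C_\alpha h^{-|\alpha|}$ on $B(b,h/2)$. The mean of $|u|=|\widehat Q|Z$ over $B(b,h)$ is at most $C$. Interior elliptic estimates for $Lu=0$ give the same derivative bounds for $u$, and hence for $\widehat Q$.

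The function $g(x)=(\widehat Q-f)(b+hx)$ is therefore bounded in $C^{n+1}$ on $\|x\|\le1/2$, and its $L^1$ norm there is at most $\epsilon h^{-d}$. We apply the Gagliardo–Nirenberg inequality

$$
\|g\|_{C^n}\le C\|g\|_{L^1}^{\theta}\|g\|_{C^{n+1}}^{1-\theta},\qquad\theta=\frac1{n+d+1}.
$$

It gives

$$
|j^n\widehat Q-j^nf|\le\eta:=Ch^{-n}(\epsilon h^{-d})^\theta\quad\text{on }B(b,h/2).
$$

By Part 1, either $\eta\ge1$ or $|\Phi(j^nf)|\le C\eta$ on this ball.

On the other hand, $\Phi(j^nf)$ is a nonzero analytic function, so its order of vanishing on $\Omega$ is at most some integer $l$. By Taylor's theorem and compactness, its supremum in modulus on $B(b,h/2)$ is at least $ch^l$. In both cases $\eta\ge ch^l$, which gives $h\le C\epsilon^c$.

For any $a\in\Omega$ and $t>0$, the set $B(a,t)\cap\Omega$ contains a ball of radius $c\min(t,1)$. For small $\epsilon$, it must therefore contain a centroid once $t\ge C\epsilon^c$. ∎

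### Proof of Theorem 1

Recall that $c\|\cdot\|_1\le\|\cdot\|_p\le C\|\cdot\|_\infty$ on $\Omega$.

**Even dimensions.** Theorem 2 bounds $E_N(f)$. If a near-best fit has a centroid in $\Omega$ at distance $\delta$ from $\partial\Omega$, then Theorem 3 gives

$$
\min(\delta,1)^Ce^{-C(\log N)^2}\le Ce^{-cN^{1/d}}.
$$

Since $(\log N)^2=o(N^{1/d})$, this implies $\delta\le Ce^{-cN^{1/d}}$ with new constants.

**Odd dimensions.** We first prove the upper bound. Choose a box $\Omega'\subset\mathcal A$ containing $\Omega$ in its interior, small enough that $f$ is analytic near $\Omega'$ and that there is a point $y\in\mathcal A\setminus\Omega'$. Let $g$ be a smooth function supported in $\Omega'$ that equals $f(a)k_0(a-y)$ on $\Omega$.

The Fourier transform of $k_0$ is a positive multiple of $(1+\|\xi\|^2)^{-(d+1)/2}$. Hence $g=k_0*\psi$, where $\psi$ is a constant multiple of $Lg$ and is supported in $\Omega'$. The integrand of this convolution is Lipschitz, so a Riemann sum on a grid of $M\le N/2$ points $a_i\in\Omega'$ gives

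$$
g(a)=\sum_{i=1}^M\psi_i\,k_0(a-a_i)+O(M^{-1/d}).
$$

Use these points as centroids with values $(N-M)\psi_i$. Put the other $N-M$ centroids at $y$ with value zero. On $\Omega$,

$$
\widehat Q(a)=\frac{f(a)k_0(a-y)+O(M^{-1/d})}{k_0(a-y)+O(M/N)}.
$$

Taking $M$ of order $N^{d/(d+1)}$ gives $E_N(f)\le CN^{-1/(d+1)}$.

For generic $f$ and large $N$, Theorem 4 then places a centroid of any near-best fit, lying in $\Omega$, within $CN^{-c}$ of each point of $\Omega$. It also shows that whenever a fit has small error $\epsilon$, some $N$ balls of radius $C\epsilon^c$ cover $\Omega$. Comparing volumes gives $E_N(f)\ge cN^{-C}$. ∎
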